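# Cross-Covariance Modelling with One Hidden Variable: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wegelin and Richardson showed that two blocks of Gaussian variables with a rank-one cross-covariance can always be modelled with a single latent variable, provided that errors may be correlated within each block. We derive their theorem from one scalar fact: if two variables have covariance one, then the product of their variances is at least one. The proof uses no eigenvalues, matrix inverses, matrix square roots or projections, and singular covariance matrices need no separate treatment. The same inequality determines all the parameter values that induce a given distribution.

## 1 INTRODUCTION

Suppose that two blocks of observed variables, $\mathbf X$ and $\mathbf Y$, depend linearly on one hidden variable, and that the errors in one block are independent of those in the other. Then the cross-covariance $\Sigma_{XY}$ has rank at most one. The main theorem of Wegelin and Richardson [8] says that such a model imposes no other restriction on the observed covariance matrix.

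The difficulty lies in the choice of one number. The cross-covariance fixes the two vectors of loadings up to a scale factor, which lengthens one vector as it shortens the other. If either vector is too long, the error covariance of its block fails to be positive semidefinite. One must find a scale that suits both blocks.

In [8] this is done by following the smallest eigenvalues of the two error covariances as the scale varies, with the help of two lemmas whose proofs are given in a separate work. In this paper we observe that the $\mathbf X$ block imposes a family of upper bounds on the scale, and the $\mathbf Y$ block a family of lower bounds. The Cauchy–Schwarz inequality says exactly that no lower bound exceeds an upper bound. Any number between the two families therefore works.

For extensions of the theorem to higher rank see Wegelin [6] and Wegelin, Packer and Richardson [7]. The theorem can also be obtained from canonical correlations, following Browne [3], van Putten and van Schuppen [5] or Bach and Jordan [2], or from the projections used in stochastic realization theory (see Lindquist, Picci and Ruckebusch [4]). Section 2.8 compares these two approaches with ours.

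## 2 MODELS

We recall the models of [8]. All distributions are Gaussian with mean zero, possibly singular, and are identified with their covariance matrices.

### 2.1 RANK-ONE CONSTRAINT MODELS

Let $\mathbf X$ have $p$ components and $\mathbf Y$ have $q$. The rank-one **constraint model** consists of the positive semidefinite matrices

$$
\Sigma=\begin{bmatrix}\Sigma_{XX}&\Sigma_{XY}\\ \Sigma_{YX}&\Sigma_{YY}\end{bmatrix}
\qquad\text{with}\qquad \operatorname{rank}(\Sigma_{XY})=1. \tag{1}
$$

### 2.2 PAIRED LATENT MODELS

In the symmetric **paired latent model**,

$$
\mathbf X=\mathbf a\,\xi+\epsilon,\qquad \mathbf Y=\mathbf b\,\omega+\zeta .
$$

The latent variables $\xi$ and $\omega$ have unit variances and correlation $\rho\in[-1,1]$. The vectors $(\xi,\omega)$, $\epsilon$ and $\zeta$ are mutually independent. The **loadings** $\mathbf a\in\mathbb R^p$ and $\mathbf b\in\mathbb R^q$ are arbitrary, and the error covariances $\Sigma_{\epsilon\epsilon}$ and $\Sigma_{\zeta\zeta}$ may be any positive semidefinite matrices.

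### 2.3 SINGLE LATENT MODELS

The **single latent model** is the case $\rho=1$, in which $\xi$ and $\omega$ coincide.

### 2.4 MAPS BETWEEN MODEL SPACES

A choice of parameters in the paired latent model induces the observed covariance matrix with blocks

$$
\Sigma_{XX}=\mathbf a\mathbf a^T+\Sigma_{\epsilon\epsilon},\qquad
\Sigma_{YY}=\mathbf b\mathbf b^T+\Sigma_{\zeta\zeta},\qquad
\Sigma_{XY}=\rho\,\mathbf a\mathbf b^T. \tag{2}
$$

The theorem asserts that every matrix (1) arises in this way.

**Theorem 1** (Wegelin and Richardson [8]) *Every distribution in the rank-one constraint model is induced by some parameter values of the single latent model, and hence by some parameter values of the symmetric paired latent model.*

### 2.5 PROOF OF THE MAIN RESULT

Write $\Sigma_{XY}=\mathbf u\mathbf v^T$ with $\mathbf u,\mathbf v\neq\mathbf 0$. Call $\mathbf x\in\mathbb R^p$ **calibrated** if $\mathbf u^T\mathbf x=1$, and $\mathbf y\in\mathbb R^q$ calibrated if $\mathbf v^T\mathbf y=1$. Vectors of both kinds exist.

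For calibrated $\mathbf x$ and $\mathbf y$, the variables $\mathbf x^T\mathbf X$ and $\mathbf y^T\mathbf Y$ have covariance $\mathbf x^T\mathbf u\,\mathbf v^T\mathbf y=1$. By the Cauchy–Schwarz inequality the product of their variances is at least one, so

$$
0<\frac{1}{\mathbf y^T\Sigma_{YY}\mathbf y}\le \mathbf x^T\Sigma_{XX}\mathbf x .
$$

Let $\alpha^2$ be the infimum of the right side over calibrated $\mathbf x$. Then

$$
0<\frac{1}{\mathbf y^T\Sigma_{YY}\mathbf y}\le\alpha^2\le \mathbf x^T\Sigma_{XX}\mathbf x
\qquad\text{for all calibrated }\mathbf x,\mathbf y. \tag{3}
$$

Put $\mathbf a=\alpha\mathbf u$ and $\mathbf b=\mathbf v/\alpha$. For calibrated vectors, (3) reads

$$
(\mathbf a^T\mathbf x)^2\le\mathbf x^T\Sigma_{XX}\mathbf x,\qquad
(\mathbf b^T\mathbf y)^2\le\mathbf y^T\Sigma_{YY}\mathbf y. \tag{4}
$$

Each inequality in (4) then holds for all vectors, since a vector either is a multiple of a calibrated one or makes the left side zero. Thus

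$$
\Sigma_{\epsilon\epsilon}=\Sigma_{XX}-\mathbf a\mathbf a^T
\qquad\text{and}\qquad
\Sigma_{\zeta\zeta}=\Sigma_{YY}-\mathbf b\mathbf b^T
$$

are positive semidefinite. Since $\mathbf a\mathbf b^T=\Sigma_{XY}$, equations (2) hold with $\rho=1$. □

### 2.6 FEASIBLE PARAMETER VALUES

Besides proving existence, Wegelin and Richardson describe all the parameter values that induce $\Sigma$. This description can also be read from (3). With $\mathbf x$ and $\mathbf y$ ranging over calibrated vectors, set

$$
\alpha_{\min}=\sup_{\mathbf y}\,(\mathbf y^T\Sigma_{YY}\mathbf y)^{-1/2},\qquad
\alpha_{\max}=\inf_{\mathbf x}\,(\mathbf x^T\Sigma_{XX}\mathbf x)^{1/2}. \tag{5}
$$

By (3), $0<\alpha_{\min}\le\alpha_{\max}<\infty$. We saw that inequalities of the form (4) need only be checked on calibrated vectors. Hence, for any $c\ne0$:

- $\Sigma_{XX}-c^2\mathbf u\mathbf u^T$ is positive semidefinite if and only if $|c|\le\alpha_{\max}$;
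- $\Sigma_{YY}-c^{-2}\mathbf v\mathbf v^T$ is positive semidefinite if and only if $|c|\ge\alpha_{\min}$.

The equation $\rho\,\mathbf a\mathbf b^T=\mathbf u\mathbf v^T$ holds exactly when $\rho\neq0$ and

$$
\mathbf a=\alpha\mathbf u,\qquad \mathbf b=\frac{\mathbf v}{\alpha\rho}
$$

for some $\alpha\ne0$. The error covariances are then fixed by (2). So the parameter values that induce $\Sigma$ correspond one-to-one to the points of

$$
\{(\rho,\alpha):\ |\rho|\le1,\quad |\alpha|\le\alpha_{\max},\quad |\alpha\rho|\ge\alpha_{\min}\}. \tag{6}
$$

Under the conventions $\|\mathbf u\|=1$ and $\alpha>0$, this is the feasible set of [8]. Its section at $\rho=1$ is the interval $[\alpha_{\min},\alpha_{\max}]$ of single latent parameterizations.

The least feasible value of $|\rho|$ is $\rho_{\min}=\alpha_{\min}/\alpha_{\max}$. By (5), this is the supremum of $\operatorname{Cor}(\mathbf x^T\mathbf X,\mathbf y^T\mathbf Y)$ over calibrated pairs. Any pair with nonzero covariance can be calibrated by rescaling, which preserves the absolute correlation. Thus $\rho_{\min}$ is the first canonical correlation between the blocks.

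### 2.7 EXAMPLE

The numerical example in [8] has

$$
\Sigma_{XX}=7I_3,\qquad \Sigma_{YY}=\operatorname{diag}(9,5),\qquad
\mathbf u=\tfrac1{\sqrt{14}}(1,2,3)^T,\qquad \mathbf v=\sqrt{14}\,(1,\tfrac12)^T .
$$

The shortest calibrated $\mathbf x$ is the unit vector $\mathbf u$, so $\alpha_{\max}^2=7$. For calibrated $\mathbf y$,

$$
1=(\mathbf v^T\mathbf y)^2\le\left(\tfrac{14}{9}+\tfrac{7}{10}\right)(9y_1^2+5y_2^2),
$$

and equality is attained. Hence $\alpha_{\min}^2=203/90$ and $\rho_{\min}=\sqrt{29/90}\approx0.57$. These agree with the values found in [8] from determinants.

### 2.8 DISCUSSION

Every matrix induced by (2) is positive semidefinite and has cross-covariance of rank at most one. Conversely, Theorem 1 covers rank one, and the choice $\mathbf a=\mathbf 0$, $\mathbf b=\mathbf 0$ covers rank zero. This gives Corollary 2 of [8], with the rank-zero case made explicit.

**Corollary 2** *The single and paired latent models induce the same observed covariance matrices, namely the positive semidefinite matrices with $\operatorname{rank}(\Sigma_{XY})\le1$.*

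The further graphical equivalences in Section 3 of [8] use Theorem 1 only through this corollary.

We know of three earlier routes to Theorem 1. (We have not examined the higher-rank proofs in [6] and [7].)

1. **Eigenvalues** [8]. The smallest eigenvalue of each error covariance is shown to be continuous and monotone in $\alpha$, and its limits are found. The infeasible scales then form two open intervals, and a further lemma shows that these are disjoint. None of these steps occurs in Section 2.5. In the Appendix we deduce that lemma from our argument.

2. **Canonical correlations** [2], [3], [5]. Each block is reduced to a nonsingular one and whitened. One takes the singular value decomposition of the new cross-covariance, shows that the singular value is at most one, splits it between the blocks, and transforms back. Our proof keeps only the bound on a correlation and makes no change of coordinates.

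3. **Projection** (the predictor space of realization theory; see [4]). This is the shortest of the three and the closest to ours. The latent variable is taken to span the best linear predictors of $\mathbf Y$ from $\mathbf X$. In matrix terms, one proves that $\Sigma_{XX}\mathbf w=\mathbf u$ has a solution even when $\Sigma_{XX}$ is singular, checks that $\mathbf w^T\mathbf X$ has positive variance, regresses both blocks on it, and verifies that the two residual vectors are uncorrelated. This yields the endpoint $\alpha_{\max}$. Our proof reaches the same point without constructing a predictor or residuals, and (3) displays the rest of the feasible interval as well.

The existence of a predictor is not concealed in our infimum, because the infimum is never required to be attained. Indeed, with $\mathbf u$ and $\mathbf v$ read as linear functionals, Section 2.5 applies to positive semidefinite forms on arbitrary real vector spaces, where $\Sigma_{XX}\mathbf w=\mathbf u$ may have no solution. On the other hand, routes 2 and 3 extend to higher rank, whereas our argument uses the ordering of the real line and is tailored to rank one.

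The individual devices in the proof are classical. Placing a number between a family of lower bounds and a family of upper bounds is the extension step in the usual proof of the Hahn–Banach theorem. The formula for $\alpha_{\max}$ in (5) is a one-dimensional case of the variational formula for Krein's shorted operator (Anderson and Trapp [1]). Neither result is invoked here. Our contribution is the observation that, on calibrated vectors, Theorem 1 reduces to the Cauchy–Schwarz inequality.

## 3 APPENDIX

The proof in [8] rests on the following statement, its Lemma 7. It was not used above, and it now follows in a few lines.

**Lemma 3** *Let $\Sigma$ satisfy (1), with $\Sigma_{XY}=\mathbf u\mathbf v^T$. Then $\Sigma_{XX}-\mathbf u\mathbf u^T$ or $\Sigma_{YY}-\mathbf v\mathbf v^T$ is positive semidefinite. If $\Sigma$ is positive definite, then one of these matrices is positive definite.*

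*Proof.* Since $\alpha_{\min}\le\alpha_{\max}$, we have $1\le\alpha_{\max}$ or $1\ge\alpha_{\min}$. The first claim follows by taking $c=1$ in Section 2.6. For the second, choose $\delta>0$ so that $\Sigma-\delta I$ is positive semidefinite. This matrix has the same cross-covariance as $\Sigma$. Apply the first claim to it and add back $\delta I$. □
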